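\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sn}{\sum_{i=1}^n}

\begin{document}

\title{A direct proof of the validity of the shrinkage bootstrap for GARCH specification tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cavaliere, Perera and Rahbek (2021) test the conditional variance of a GARCH model by means of a marked empirical process. Their critical values come from a bootstrap in which small parameter estimates are set to zero, and their main theorem states that this bootstrap is valid even if some true coefficients vanish. We give a self-contained proof. A single limit theorem, for deterministic sequences of data generating processes, covers the original sample and the bootstrap sample, interior and boundary points, and arbitrary starting values. The boundary enters through one fixed point equation, which yields both the rate and the limit of the estimator. The four high-level conditions of the original theorem are replaced by one of their consequences, namely that the innovations have no atom at zero.
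\end{abstract}

\section{Introduction}

The coefficients of the GARCH model of \citet{Bol86} are constrained to be nonnegative. A model with a superfluous lag therefore has its true parameter on the boundary of the parameter space. The quasi maximum likelihood estimator (QMLE) then converges, after centring and scaling, to the projection of a normal vector on a cone \citep{And01,FZ07}, and specification tests built on it inherit this nonstandard limit.

\citet{CPR21}, henceforth CPR, propose Kolmogorov--Smirnov and Cram\'er--von Mises tests for this situation. Their statistics use a marked empirical process in the tradition of \citet{Stu97} and \citet{KS99}, and their bootstrap thresholds the estimates as in \citet{CL11} and \citet{CNPR22}. The main result, their Theorem~4, is that the bootstrap reproduces the null limit of the process whether or not the true parameter is on the boundary. (Our numbering follows the arXiv text; the journal version is \citealp{CPR24}.)

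The proof in CPR is built in layers. The original process and the bootstrap process are first treated at an interior point. The boundary case then rests on the theorem of \citet{FZ07} and on an extension of its proof to triangular arrays, which is indicated by references to other work. Further lemmas remove the starting values by comparison with a second, stationary bootstrap statistic and its own estimator.

We replace these layers by one proposition, whose proof uses no earlier asymptotic theory for GARCH estimators. It rests on three observations.

\begin{enumerate}
\item When all models are driven by the same uniform variables, the $i$th summand of the $n$th model is close to a fixed stationary sequence as soon as $n$ and $i$ are large. The ordinary ergodic theorem then gives every law of large numbers we need. Drifting parameters and starting values are dealt with together.
\item The first order condition says that the normalized estimator is a fixed point of a map built from the projection on the cone. Projections are Lipschitz, so the rate and the limit follow at once. There are no cases to distinguish.
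\item Tightness of the marked process only requires a bound on the probability that two observations fall in the same small interval.
\end{enumerate}

The third step is the one place where we argue at greater length than CPR. They apply a moment inequality for independent pairs (their Lemma~A.5) to summands that are serially dependent, so an additional argument is needed. Ours assumes neither a density nor mixing. This matters because bootstrap innovations are discrete.

Several of our tools are borrowed. The reduction of a bootstrap to deterministic sequences is found in \citet{Ber84} and \citet{And97}. Quantile coupling is used by \citet{BF81} and by CPR themselves; see \citet{NP08} and \citet{LKN15} for related analyses of model-based bootstrap tests in ARCH and GARCH(1,1) models. The use of moments of small order and the identification argument come from \citet{BHK03} and \citet{FZ04,FZ07}, and the consistency argument from \citet{Wal49}. The fixed point form of a variational inequality is classical \citep{KS80}. Finally, Lemma~\ref{lem:anti} iterates a Littlewood--Offord inequality for monotone functions due to \citet{AGKW09}, which extends \citet{Erd45}. We reprove that inequality by the usual argument for the total influence of a monotone Boolean function \citep[Chapter~2]{ODo14}.

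Section~\ref{sec:form} defines the model and the statistics. Section~\ref{sec:inf} states the assumptions and results, and Section~\ref{sec:con} concludes. All proofs are in Appendix~\ref{app}.

\section{Formulation of the problem}\label{sec:form}

Under the null hypothesis $\mathsf H_0$, the data $Y_1,\dots,Y_n$ come from the strictly stationary solution of
\begin{equation}\label{model}
Y_i=h_i^{1/2}\varepsilon_i,\qquad
h_i=\omega+\sum_{j=1}^{p_1}\alpha_jY_{i-j}^2+\sum_{k=1}^{p_2}\beta_kh_{i-k}.
\end{equation}
The parameter $\phi=(\omega,\alpha_1,\dots,\alpha_{p_1},\beta_1,\dots,\beta_{p_2})'$ has true value $\phi_0\in\Phi$. The $\varepsilon_i$ are i.i.d.\ with distribution function $F_0$, mean zero and variance one.

For $\phi\in\Phi$ and $i\ge1$, let $h_i(\phi)$ be computed from the data by the second equation of \eqref{model}. The recursion starts from an arbitrary fixed vector $\varsigma_0\in\R^{p_1}\times[0,\infty)^{p_2}$ of presample values of $Y$ and $h$. Writing dots for derivatives in $\phi$, put
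\[
e_i(\phi)=\frac{Y_i}{h_i(\phi)^{1/2}},\qquad
\tau_i(\phi)=\frac{\dot h_i(\phi)}{h_i(\phi)},\qquad
\ell_i(\phi)=\log h_i(\phi)+e_i^2(\phi).
\]
The QMLE $\hat\phi$ minimizes $\sn\ell_i(\phi)$ over $\Phi$. The marked empirical process is
\[
\cU_n(y,\phi)=n^{-1/2}\sn\{e_i^2(\phi)-1\}\I(Y_{i-1}\le y),\qquad y\in[-\infty,\infty].
\]
With $G_n(y)=n^{-1}\sn\I(Y_{i-1}\le y)$, the test statistics are
\[
T_1=\sup_y|\cU_n(y,\hat\phi)|,\qquad T_2=\int\cU_n^2(y,\hat\phi)\,dG_n(y).
\]
The symbol $\Rightarrow$ denotes weak convergence, in the Skorokhod space on $[-\infty,\infty]$ in the case of processes. Our limits have continuous paths, so this is equivalent to weak convergence for the uniform metric.

\section{Inference when the true value may be on the boundary}\label{sec:inf}

\subsection{Assumptions}

Let $\cA_\phi(z)=\sum_j\alpha_jz^j$ and $\cB_\phi(z)=1-\sum_k\beta_kz^k$. Define $b_j(\phi)$ by
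\[
b_0(\phi)=\omega/\cB_\phi(1),\qquad \sum_{j\ge1}b_j(\phi)z^j=\cA_\phi(z)/\cB_\phi(z).
\]
In terms of $X_i=(Y_i^2,\dots,Y_{i-p_1+1}^2,h_i,\dots,h_{i-p_2+1})'$, model \eqref{model} reads
\begin{equation}\label{sre}
X_i=u_i+A_iX_{i-1}.
\end{equation}
Here $u_i$ and $A_i$ have nonnegative entries, depend only on $\phi$ and $\varepsilon_i^2$, and are affine and nondecreasing in $\varepsilon_i^2$.

\begin{description}
\item[(A1)] $\Phi$ is a compact subset of $(0,\infty)\times[0,\infty)^{p_1+p_2}$ and contains a neighbourhood of $\phi_0$ relative to that set.
\item[(A2)] Under $(\phi_0,F_0)$ the top Lyapunov exponent $\lim_kk^{-1}\E\log\|A_k\cdots A_1\|$ is negative. Also, $\sum_k\beta_k<1$ on $\Phi$.
\item[(A3)] $\cA_{\phi_0}$ and $\cB_{\phi_0}$ are coprime, $\cA_{\phi_0}(1)\ne0$, and $\alpha_{0p_1}+\beta_{0p_2}\ne0$.
\item[(A4)] $\varepsilon_1^2$ is nondegenerate, and $\E|\varepsilon_1|^{4+d}<\infty$ for some $d>0$.
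\item[(A5)] $b_j(\phi_0)>0$ for all $j\ge1$.
\item[(C)] $P(\varepsilon_1=0)=0$.
\end{description}

Conditions (A1)--(A5) are the first five assumptions of CPR. They phrase (A1) in terms of a hypercube, placed so that $n^{1/2}(\Phi-\phi_0)$ increases to the cone
\[
\Lambda=\{\lambda\in\R^{1+p_1+p_2}:\lambda_k\ge0\text{ whenever }\phi_{0k}=0\}.
\]
Their Theorem~4 also imposes four conditions on models near $(\phi_0,F_0)$, namely (A6) and (B2)--(B4). We use (C) instead.

Condition (C) follows from their (B3), which requires $P(Y_1\le y)$ to be continuous in $(\phi,F)$ at $(\phi_0,F_0)$ for every $y$, with the Mallows metric on $F$. To see this, take $y=0$ and let $F_n$ be the standardized law of $\varepsilon_1+\zeta/n$, with $\zeta$ an independent standard normal variable. Then $F_n(0)\to F_0(0)-\frac12P(\varepsilon_1=0)$, whereas (B3) requires $F_n(0)\to F_0(0)$.

\subsection{Asymptotics along sequences of models}

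We may take $d\le4$, and we fix $r$ with $1<r<1+d/4$. Call a nonrandom sequence $(\phi_n,F_n)$ \emph{admissible} if
\begin{enumerate}
\item[(i)] $\phi_n\to\phi_0$, and for large $n$ we have $\phi_{nk}=0$ whenever $\phi_{0k}=0$;
\item[(ii)] $F_n$ has mean zero and variance one, $F_n\Rightarrow F_0$, and $\sup_n\int|x|^{4r}dF_n(x)<\infty$.
\end{enumerate}

To describe the limit, mark the stationary model $(\phi_0,F_0)$ with a superscript $0$. Put $h_i^0(\phi)=b_0(\phi)+\sum_{j\ge1}b_j(\phi)(Y^0_{i-j})^2$ and define $\tau_i^0$ and $\ell_i^0$ accordingly. Let $G$ be the distribution function of $Y_0^0$, let $\kappa=\int x^4dF_0(x)$, and set
\[
\Sigma=\E[\tau_1^0(\phi_0)\tau_1^0(\phi_0)'],\qquad J(y)=\E[\tau_1^0(\phi_0)\I(Y_0^0\le y)].
\]
The proofs show that $G$ is continuous and that $\Sigma$ is finite and positive definite. Let $\Pi$ be the projection on $\Lambda$ for the norm $\|x\|_\Sigma=(x'\Sigma x)^{1/2}$. Let the continuous process $W$ and the vector $S$ be jointly centred Gaussian, with
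\[
\E[W(x)W(y)]=(\kappa-1)G(x\wedge y),\quad
\E[SW(y)]=(\kappa-1)J(y),\quad
\E[SS']=(\kappa-1)\Sigma.
\]
Finally, define
\[
\cU(y)=W(y)-J(y)'\Pi(\Sigma^{-1}S),\qquad
T_1^\infty=\sup_y|\cU(y)|,\qquad T_2^\infty=\int\cU^2dG.
\]

\begin{proposition}\label{prop}
Assume (A1)--(A5) and (C), and let $(\phi_n,F_n)$ be admissible. Generate the $n$th sample from \eqref{model} with parameter $\phi_n$ and innovation law $F_n$, starting from a fixed state $X_0$ that need not agree with $\varsigma_0$. Then
\[
n^{1/2}(\hat\phi-\phi_n)\Rightarrow\Pi(\Sigma^{-1}S),\qquad
\cU_n(\cdot,\hat\phi)\Rightarrow\cU,\qquad T_j\Rightarrow T_j^\infty\quad(j=1,2).
\]
\end{proposition}

\subsection{Bootstrap implementation}

The shrinkage bootstrap of CPR uses constants $c_n\to0$ with $n^{1/2}c_n\to\infty$.

\medskip
\noindent\emph{Step 1:} Set $\hat\phi_k^\dag=\hat\phi_k\I(\hat\phi_k>c_n)$ for every coordinate $k$.

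\noindent\emph{Step 2:} Centre and scale the residuals $e_i(\hat\phi)$ so that their empirical law $\check F_n$ has mean zero and variance one.

\noindent\emph{Step 3:} Starting from $\varsigma_0$, simulate $Y_1^*,\dots,Y_n^*$ from \eqref{model} with parameter $\hat\phi^\dag$ and innovation law $\check F_n$.

\noindent\emph{Step 4:} Apply the definitions of Section~\ref{sec:form} to this sample to obtain $\hat\phi^*$, $\cU_n^*$ and $T_j^*$.

\medskip
\noindent Let $P^*$ denote probability given the data. The test of level $a$ rejects when $p_n^*=P^*(T_j^*\ge T_j)$ is below $a$.

\subsection{Asymptotic validity}

The following result contains Theorem~4 of CPR.

\begin{theorem}\label{thm}
Assume $\mathsf H_0$, (A1)--(A5) and (C). Then $\cU_n(\cdot,\hat\phi)\Rightarrow\cU$, and the conditional law of $\cU_n^*(\cdot,\hat\phi^*)$ given the data converges weakly to the law of $\cU$, in probability. Moreover, for $j=1,2$ and $0<a<1$,
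\[
\sup_x\big|P^*(T_j^*\le x)-P(T_j\le x)\big|=o_p(1),\qquad P(p_n^*<a)\to a.
\]
\end{theorem}

The proof applies Proposition~\ref{prop} twice: to the constant sequence $(\phi_0,F_0)$, and to realizations of $(\hat\phi^\dag,\check F_n)$.

\section{Conclusion}\label{sec:con}

The limit of the marked process is the same along all sequences of models that approach the true one, have bounded innovation moments of some order above four, and keep the zero coefficients at zero. Thresholding makes the bootstrap model such a sequence. The proof uses the exact zeros only once, in the identity $\phi_n+\Lambda=\Lambda$ that leads to \eqref{fix}. We have considered the null hypothesis only, and have not revisited the results of CPR on power.

\appendix
\numberwithin{equation}{section}

\section{APPENDIX: Proofs}\label{app}

\subsection{Notation and standard facts}

Until the proof of Theorem~\ref{thm} we work in the setting of Proposition~\ref{prop}. We take $n$ large and usually omit it from the notation. The constant $C$ may change from line to line. It depends on the model, the admissible sequence and the starting values, but not on any running index.

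Let $U_i$, $i\in\mathbb Z$, be i.i.d.\ uniform on $(0,1)$, and put $\varepsilon_i=F_n^{-1}(U_i)$ and $\varepsilon_i^0=F_0^{-1}(U_i)$. By (ii), $\varepsilon_i\to\varepsilon_i^0$ almost surely and in $L^4$. We use three solutions of \eqref{model}:
\begin{itemize}
\item the sample $(Y_i,h_i)_{i\ge1}$, driven by $\phi_n$ and $(\varepsilon_i)$ and started at $X_0$;
\item the stationary solution $(\bar Y_i,\bar h_i)$ driven by $\phi_n$ and $(\varepsilon_i)$;
\item the stationary solution $(Y_i^0,h_i^0)$ driven by $\phi_0$ and $(\varepsilon_i^0)$.
\end{itemize}
The value $Y_0$ is a constant. By linearity,
\begin{equation}\label{filter}
h_i(\phi)=a_i(\phi)+\sum_{j=1}^{i-1}b_j(\phi)Y_{i-j}^2,
\end{equation}
where $a_i(\phi)\ge\omega$ is nonrandom and carries the starting values.

Besides the ergodic theorem, we use three textbook results. In the first two, $D_{n1},\dots,D_{nn}$ are martingale differences, and $\E_{i-1}$ is expectation given $(U_l)_{l<i}$.

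\smallskip\noindent
\emph{Rosenthal's inequality} \citep[Theorem~2.12]{HH80}:
\[
\E\Big|\sum_iD_{ni}\Big|^{2r}\le C\,\E\Big(\sum_i\E_{i-1}D_{ni}^2\Big)^r+C\sum_i\E|D_{ni}|^{2r}.
\]

\noindent
\emph{Martingale central limit theorem} \citep[Corollary~3.1]{HH80}: if $\sum_i\E_{i-1}D_{ni}^2$ tends in probability to a constant $\sigma^2$ and $\sum_i\E|D_{ni}|^{2r}\to0$, then $\sum_iD_{ni}\Rightarrow N(0,\sigma^2)$.

\smallskip\noindent
\emph{Weak convergence} \citep[Theorems~1.5.4 and 1.5.7]{VW96}: bounded processes converge weakly for the uniform metric if their finite dimensional laws converge and they are asymptotically uniformly equicontinuous in probability for a totally bounded semimetric.

\subsection{Some preliminary results}

\begin{lemma}\label{lem:coef}
(a) There is $\rho<1$ such that $b_j(\phi)$, $a_j(\phi)-b_0(\phi)$ and their first two derivatives are bounded by $C\rho^j$ on $\Phi$.

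(b) On some convex neighbourhood $\cN$ of $\phi_0$ in $\Phi$, for all $j\ge1$,
\[
b_j\ge C^{-j},\qquad \|\dot b_j\|\le Cjb_j,\qquad \|\ddot b_j\|\le Cj^2b_j.
\]
\end{lemma}

\begin{proof}
Let $p=\max(p_1,p_2)$. Both sequences in (a) satisfy
\begin{equation}\label{rec}
x_j=\sum_k\beta_kx_{j-k},\qquad j>p.
\end{equation}
Hence $\sum_{j\ge1}x_jz^j$ is a polynomial of degree at most $p$, with coefficients smooth in $\phi$, divided by $\cB_\phi(z)$. By (A2) and compactness, $\sup_\Phi\sum_k\beta_k\rho^{-k}<1$ for some $\rho<1$. Cauchy's estimate on $|z|=1/\rho$, applied to the generating function and its $\phi$-derivatives, gives (a).

By (A5) some $\beta_{0k}$ is positive. For $\phi$ near $\phi_0$, the root $\theta\in(0,1)$ of $\sum_k\beta_k\theta^{-k}=1$ is therefore bounded away from zero, and so are $b_1,\dots,b_p$. By \eqref{rec}, $\theta^{-j}b_j$ is a convex combination of its predecessors when $j>p$. Thus $C^{-1}\le\theta^{-j}b_j\le C$ for all $j\ge1$.

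Differentiating \eqref{rec} shows that $\theta^{-j}\dot b_j$ is a convex combination of its predecessors plus $O(1)$, so it is $O(j)$. Differentiating again, $\theta^{-j}\ddot b_j$ is such a combination plus $O(j)$, so it is $O(j^2)$.
\end{proof}

For $m\ge1$, let $h_i^{[m]}$ be the coordinate corresponding to $h_i$ in $\sum_{l=0}^{m-1}A_i\cdots A_{i-l+1}u_{i-l}$. It is a polynomial in $\phi_n$ and $\varepsilon_{i-1}^2,\dots,\varepsilon_{i-m+1}^2$.

\begin{lemma}\label{lem:memory}
There are $s\in(0,1)$ and $\mu>0$ such that
\begin{equation}\label{memory}
\E\|X_i\|^s\le C,\qquad P\big(|h_i-h_i^{[m]}|>e^{-\mu m}\big)\le Ce^{-\mu m}\qquad(1\le m\le i).
\end{equation}
The two stationary solutions exist and satisfy the corresponding bounds for all $i$ and $m$. In probability, $\bar Y_0\to Y_0^0$ as $n\to\infty$, and $Y_i-Y_i^0\to0$ as $n\wedge i\to\infty$.
\end{lemma}

\begin{proof}
Under $(\phi_0,F_0)$, choose $k$ with $\E\log\|A_k\cdots A_1\|<0$. The norm is integrable and $(x^s-1)/s\downarrow\log x$ as $s\downarrow0$, so $\E\|A_k\cdots A_1\|^s<1$ for some small $s$. The factors are independent and converge in $L^1$ as $n\to\infty$, so under $(\phi_n,F_n)$ this expectation stays below a constant less than one. By independence, $\E\|A_m\cdots A_1\|^s$ then decays geometrically in $m$, uniformly in $n$.

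Iterating \eqref{sre} gives
\[
X_i=\sum_{l=0}^{m-1}A_i\cdots A_{i-l+1}u_{i-l}+A_i\cdots A_{i-m+1}X_{i-m}.
\]
Taking $m=i$ bounds $\E\|X_i\|^s$. The infinite series converges, defines the stationary solution, and obeys the same bound. Markov's inequality for the last term now gives \eqref{memory}. For fixed $m$, the polynomial $h_i^{[m]}$ converges in probability to its counterpart under $(\phi_0,F_0)$, uniformly in $i$. Together with \eqref{memory}, this proves the last assertion.
\end{proof}

The next lemma does the work that a smoothness assumption on $F_0$ would otherwise do.

\begin{lemma}\label{lem:anti}
Let $Q(\delta)=\sup_{n,t}P(t\le\bar h_0\le t+\delta)$. For every $q\ge0$, $Q(e^{-x})=O(x^{-q})$ as $x\to\infty$.
\end{lemma}

\begin{proof}
Regard $h=\bar h_0=b_0(\phi_n)+\sum_{j\ge1}b_j(\phi_n)\bar Y_{-j}^2$ as a function of the variables $x_j=\varepsilon_{-j}^2$. Let $(x_j')$ be an independent copy of $(x_j)$, and let $h^{(j)}$ be $h$ with $x_j$ replaced by $x_j'$. By (A4) and (ii), there is $\Delta>0$ such that $\pi_n=P(x_j-x_j'>\Delta)$ is bounded away from zero.

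Raising $x_j$ lowers no $\bar Y_l^2$, and raising it by $\Delta$ raises $\bar Y_{-j}^2$ by at least $\omega_n\Delta$. By Lemma~\ref{lem:coef}(b) there is thus $L\ge\mu$ such that $h-h^{(j)}>e^{-Lm}$ whenever $j\le2m$ and $x_j-x_j'>\Delta$. For $I=[t,t+e^{-Lm}]$ and $j\le2m$ it follows that
\[
\Delta\,\I(h\in I)\,\I(x_j-x_j'>\Delta)\le\{\I(h\ge t)-\I(h^{(j)}\ge t)\}(x_j-x_j').
\]
Let $B$ be an event determined by $x_1,\dots,x_m$. Multiply by $\I_B$, sum over $m<j\le2m$, and take expectations. Exchanging $x_j$ with $x_j'$ shows that the two terms on the right contribute equally. With $N=\sum_{m<j\le2m}\I(x_j-x_j'>\Delta)$ we obtain
\[
\Delta\,\E[N\,\I_B\,\I(h\in I)]\le2P(B)\,\E\Big|\sum_{m<j\le2m}(x_j-x_j')\Big|\le Cm^{1/2}P(B).
\]
Now $N$ is independent of $B$ and $\E|N-m\pi_n|\le m^{1/2}$. Therefore
\begin{equation}\label{LO}
P(B,\ h\in I)\le Cm^{-1/2}P(B).
\end{equation}

Let $B$ be the event that $h_0^{[m]}$ is within $e^{-\mu m}$ of $I$. Outside the exceptional event in \eqref{memory}, $h\in I$ implies $B$, and $B$ confines $h$ to an interval of length $5e^{-\mu m}$. Hence \eqref{LO} gives
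\[
Q(e^{-Lm})\le Cm^{-1/2}Q(e^{-\mu m})+Ce^{-\mu m}.
\]
As $Q$ is monotone, the assertion for $q$ implies the assertion for $q+\frac12$. It is trivial for $q=0$.
\end{proof}

In particular $\bar h_0$ has no atoms, so the only possible atom of $\bar Y_0$ is zero. The same holds for $Y_0^0$, because the constant sequence is admissible. By (C), $G$ is continuous. Consequently the distribution function of $\bar Y_0$ converges uniformly to $G$, and $P(\varepsilon_1=0)\to0$.

We turn to laws of large numbers. Write $\Xi_i(\phi)=(Y_i,h_i(\phi),\dot h_i(\phi),\ddot h_i(\phi))$, and let $\Xi_i^0(\phi)$ be its stationary counterpart under $(\phi_0,F_0)$.

\begin{lemma}\label{lem:lln}
(a) We have $|e_i^2(\phi_n)-\varepsilon_i^2|\le C\rho^i\varepsilon_i^2$. If $\cN$ is small enough, there are variables $R_i\ge1$, independent of $\varepsilon_i$, such that $\E R_i^6\le C$ and, on $\cN$,
\[
\|\tau_i(\phi)\|+\|\ddot h_i(\phi)\|/h_i(\phi)\le CR_i,\qquad e_i^2(\phi)\le C\varepsilon_i^2R_i.
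\]

(b) Let $f_i(\phi)=f(\Xi_i(\phi))\I(Y_{i-1}\le y)$, with $f$ continuous and $y\le\infty$. Suppose that $\sup_\cN|f_i|$ is uniformly integrable over $n$ and $i$. Then, for every $\delta_n\to0$,
\[
\sup_{\phi\in\cN,\ \|\phi-\phi_0\|\le\delta_n}\Big|n^{-1}\sn f_i(\phi)-\E f_1^0(\phi_0)\Big|=o_p(1).
\]

(c) For $O\subset\Phi$ and $M<\infty$, $\ n^{-1}\sn(M\wedge\inf_O\ell_i)\to\E(M\wedge\inf_O\ell_1^0)$ in probability.
\end{lemma}

\begin{proof}
(a) The variances $h_i$ and $h_i(\phi_n)$ differ only through their starting values. Thus $|h_i-h_i(\phi_n)|\le C\rho^i$ by Lemma~\ref{lem:coef}(a), which gives the first claim. Next choose $\eta>0$ with $e^\eta\rho^{s/6}<1$ and set
\[
R_i=1+\sum_{j=1}^{i-1}e^{\eta j}\min(1,\rho^jY_{i-j}^2).
\]
Since $\min(1,x)^6\le x^s$, Minkowski's inequality and \eqref{memory} give $\E R_i^6\le C$. By \eqref{filter},
\[
b_j(\phi)Y_{i-j}^2/h_i(\phi)\le C\min(1,\rho^jY_{i-j}^2).
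\]
By Lemma~\ref{lem:coef}(b), $\log b_j$ is $Cj$-Lipschitz on $\cN$. If $\cN$ is small, the same lemma therefore bounds each of $\|\dot b_j(\phi)\|$, $\|\ddot b_j(\phi)\|$ and $b_j(\phi_n)$ by $Ce^{\eta j}b_j(\phi)$. Summing over $j$, each of $\|\dot h_i(\phi)\|$, $\|\ddot h_i(\phi)\|$ and $h_i(\phi_n)$ is at most $CR_ih_i(\phi)$. This proves (a).

(b) By \eqref{filter} and Lemma~\ref{lem:coef}(a),
\[
\sup_\Phi\|\Xi_i-\Xi_i^0\|\le|Y_i-Y_i^0|+C\rho^i+C\sum_{j\ge1}\rho^j\big|Y_{i-j}^2\I(j<i)-(Y_{i-j}^0)^2\big|.
\]
By Lemma~\ref{lem:memory}, each term tends to zero in probability as $n\wedge i\to\infty$, and the $j$th term of the series has $s$th moment at most $C\rho^{js}$. So the left side tends to zero in probability.

Since $f$, $\Xi_i^0(\cdot)$ and $G$ are continuous, the same is true of
\[
Z_{ni}=\sup\{|f_i(\phi)-f_i^0(\phi_0)|:\phi\in\cN,\ \|\phi-\phi_0\|\le\delta_n\}.
\]
Fatou's lemma shows that $f_1^0(\phi_0)$ is integrable, so the $Z_{ni}$ are uniformly integrable. Hence $n^{-1}\sn\E Z_{ni}\to0$. The ergodic theorem for $f_i^0(\phi_0)$ completes the proof.

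(c) The summands are bounded, because $\ell_i\ge\log\omega$. They differ from their stationary counterparts by $o_p(1)$ as $n\wedge i\to\infty$, so the argument of (b) applies.
\end{proof}

Note that
\[
\dot\ell_i=(1-e_i^2)\tau_i,\qquad
\ddot\ell_i=(1-e_i^2)\ddot h_i/h_i+(2e_i^2-1)\tau_i\tau_i',\qquad
\partial e_i^2/\partial\phi=-e_i^2\tau_i.
\]
By part (a), the suprema over $\cN$ of $\ddot\ell_i$, $e_i^2\tau_i$, $\tau_i$ and $\tau_i\tau_i'$ are bounded in $L^2$. So is that of $\ell_i$, since $\sup_\Phi h_i(\phi)$ has a bounded $s$th moment. Part (b) therefore applies to all of them.

The last lemma gives tightness. For $I\subset\R$ put
\[
W_n(I)=n^{-1/2}\sn(\varepsilon_i^2-1)\I(Y_{i-1}\in I),\qquad N_I=\sn\I(Y_{i-1}\in I),
\]
and write $W_n(y)$ for $W_n((-\infty,y])$.

\begin{lemma}\label{lem:tight}
The processes $W_n(\cdot)$ are asymptotically uniformly equicontinuous in probability for the semimetric $|G(x)-G(y)|$.
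\end{lemma}

\begin{proof}
The law of $\bar Y_0$ given $\bar Y_0\ne0$ is continuous. Its dyadic quantiles cut $\R\setminus\{0\}$ into nested \emph{cells}, with $2^k$ cells of equal probability at level $k$.

\emph{Collisions.} We claim that, for $i\ge0$ and $m\ge1$,
\begin{equation}\label{coll}
P(Y_i\text{ and }Y_{i+m}\text{ lie in the same cell of level }k)\le2^{-k}+Cm^{-5}.
\end{equation}
Let $h'$ be $\bar h_{i+m}$ recomputed with independent copies of the innovations up to time $i$, and put $Y'=(h')^{1/2}\varepsilon_{i+m}$. Then $Y'$ has the law of $\bar Y_0$ and is independent of $Y_i$. It therefore falls in the cell of $Y_i$ with probability at most $2^{-k}$.

If $Y_{i+m}$ is in that cell and $Y'$ is not, then $t^2/\varepsilon_{i+m}^2$ lies between $h'$ and $h_{i+m}$ for one of the two endpoints $t$ of the cell. Both $h'$ and $h_{i+m}$ have the truncation $h_{i+m}^{[m]}$, and $h'$ is independent of $(Y_i,\varepsilon_{i+m})$. By \eqref{memory}, this event has probability at most $2Q(4e^{-\mu m})+Ce^{-\mu m}$. Lemma~\ref{lem:anti} now gives \eqref{coll}.

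\emph{One level.} Let $M_k$ be the largest $|W_n(I)|$ over the cells $I$ of level $k$. Summing \eqref{coll} over pairs of times gives $\E\sum_I(N_I/n)^2\le2^{-k}+C/n$. Since $N_I\le N_I^r$, Rosenthal's inequality gives $\E|W_n(I)|^{2r}\le C\E(N_I/n)^r$. As $\sum_IN_I/n\le1$ and $1<r\le2$, Jensen's inequality yields
\begin{equation}\label{level}
\E M_k^{2r}\le C\,\E\sum_I(N_I/n)^r\le C\Big\{\E\sum_I(N_I/n)^2\Big\}^{r-1}\le C(2^{-k}+n^{-1})^{r-1}.
\end{equation}

\emph{The finest level.} Let $K=\lceil3\log_2n\rceil$, and let $N_{\max}$ be the largest $N_I$ at level $K$. If $N_{\max}>n^{1/3}+1$, two observations more than $n^{1/3}$ time units apart share a cell. By \eqref{coll} this has probability at most $n^22^{-K}+Cn^{-1/3}$. Hence $n^{-1/2}N_{\max}=o_p(1)$. Also $|\varepsilon_i^2-1|\le(\varepsilon_i^2-1)+2$, so every subset $I'$ of a cell of level $K$ satisfies $|W_n(I')|\le M_K+2n^{-1/2}N_{\max}$.

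\emph{Chaining.} Fix $k$. For large $n$, no interval $(x,y]$ with $G(y)-G(x)\le2^{-k-1}$ contains a cell of level $k$. Such an interval is a disjoint union of at most two cells of each level $k+1,\dots,K$, at most two subsets of cells of level $K$, and possibly $\{0\}$. Thus, for all these intervals at once,
\[
|W_n(y)-W_n(x)|\le4\sum_{l=k+1}^KM_l+4n^{-1/2}N_{\max}+|W_n(\{0\})|.
\]
The last term is $o_p(1)$, since its second moment is at most $C\{P(\varepsilon_1=0)+n^{-1}\}$. By \eqref{level}, the sum has mean at most $C2^{-k\nu}+CKn^{-\nu}$, where $\nu=(r-1)/(2r)$. Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Main proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
\emph{Step 1: identification.} Suppose that $w_0+\sum_{j\ge1}w_j(Y_{1-j}^0)^2=0$ a.s., with geometrically decaying constants $w_j$. Then all $w_j$ vanish. Otherwise, for the first $j\ge1$ with $w_j\ne0$, the variable $(\varepsilon_{1-j}^0)^2$ would be a function of earlier innovations, contrary to (A4).

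Hence $h_1^0(\phi)=h_1^0(\phi_0)$ a.s.\ implies $b_j(\phi)=b_j(\phi_0)$ for all $j$, and so
\begin{equation}\label{poly}
\cA_\phi\cB_{\phi_0}=\cA_{\phi_0}\cB_\phi.
\end{equation}
By coprimality, $(\cA_\phi,\cB_\phi)$ is a polynomial multiple of $(\cA_{\phi_0},\cB_{\phi_0})$. The last condition in (A3) forces the multiplier to be constant, and it equals one at $z=0$. Comparing $b_0$ then gives $\phi=\phi_0$.

Similarly, $v'\Sigma v=0$ implies $v'\dot b_j(\phi_0)=0$ for all $j$. The derivative of $\cA_\phi/\cB_\phi$ at $\phi_0$ in the direction $v$ then vanishes, which is \eqref{poly} with $\phi=\phi_0+v$. So only the $\omega$-coordinate of $v$ can be nonzero, and $v'\dot b_0(\phi_0)=0$ gives $v=0$. Thus $\Sigma$, which is finite by Lemma~\ref{lem:lln}, is positive definite.

\emph{Step 2: consistency.} For $\phi\ne\phi_0$ and $x=h_1^0(\phi_0)/h_1^0(\phi)$, Step~1 gives
\[
\E\ell_1^0(\phi)-\E\ell_1^0(\phi_0)=\E(x-1-\log x)\in(0,\infty].
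\]
By monotone convergence, there are a neighbourhood $O$ of $\phi$ and a constant $M$ with $\E(M\wedge\inf_O\ell_1^0)>\E\ell_1^0(\phi_0)$. Lemma~\ref{lem:lln}(b) and (c) show that $\inf_O\sn\ell_i>\sn\ell_i(\phi_0)$ with probability tending to one. Finitely many such sets $O$ cover the complement in $\Phi$ of any open ball around $\phi_0$. Hence $\hat\phi\to\phi_0$ in probability.

\emph{Step 3: the Gaussian limit.} Put $S_n(\phi)=-n^{-1/2}\sn\dot\ell_i(\phi)$. By Lemma~\ref{lem:lln}(a),
\[
S_n(\phi_n)=n^{-1/2}\sn(\varepsilon_i^2-1)\tau_i(\phi_n)+o_p(1),\qquad
\sup_y|\cU_n(y,\phi_n)-W_n(y)|=o_p(1).
\]
A linear combination of the coordinates of this sum and of finitely many $W_n(y)$ has the form $n^{-1/2}\sn(\varepsilon_i^2-1)v_i$. Here $v_i$ is the same combination of the coordinates of $\tau_i(\phi_n)$ and of the indicators $\I(Y_{i-1}\le y)$. By Lemma~\ref{lem:lln}, the conditional variance $(\E\varepsilon_1^4-1)n^{-1}\sn v_i^2$ tends to $(\kappa-1)\E(v_1^0)^2$, and the absolute moments of order $2r$ sum to $O(n^{1-r})$. The martingale central limit theorem and Lemma~\ref{lem:tight} give
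\begin{equation}\label{clt}
\big(\cU_n(\cdot,\phi_n),S_n(\phi_n)\big)\Rightarrow(W,S).
\end{equation}

\emph{Step 4: linearization.} Let $\lambda_n=n^{1/2}(\hat\phi-\phi_n)$. By Step~2 we may assume that $\phi_n$ and $\hat\phi$ lie within $\delta_n$ of $\phi_0$, for some $\delta_n\to0$. Integrating along the segment from $\phi_n$ to $\hat\phi$ gives the exact identities
\begin{equation}\label{lin}
S_n(\hat\phi)=S_n(\phi_n)-\Sigma_n\lambda_n,\qquad
\cU_n(y,\hat\phi)=\cU_n(y,\phi_n)-J_n(y)'\lambda_n.
\end{equation}
Here $\Sigma_n$ and $J_n(y)$ are the averages over the segment of $n^{-1}\sn\ddot\ell_i$ and $n^{-1}\sn e_i^2\tau_i\I(Y_{i-1}\le y)$.

By Lemma~\ref{lem:lln}(b), $\Sigma_n\to\Sigma$, $J_n(y)\to J(y)$ and $G_n(y)\to G(y)$ in probability, for every $y\le\infty$. The coordinates of $\tau_i$ are nonnegative, because $h_i(\phi)$ is a polynomial in $\phi$ with nonnegative coefficients. So $G_n$ and the coordinates of $J_n$ are monotone in $y$. Their limits are continuous, and the convergence is therefore uniform in $y$.

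\emph{Step 5: the boundary.} Near $\phi_0$ the set $\Phi$ coincides with $\Lambda$, and $\Lambda=\phi_n+\Lambda$ by (i). Thus $\hat\phi$ is a local minimizer on the convex set $\phi_n+\Lambda$, and
\[
\lambda_n\in\Lambda,\qquad S_n(\hat\phi)'(\lambda-\lambda_n)\le0\quad\text{for all }\lambda\in\Lambda.
\]
These are exactly the conditions for $\lambda_n$ to be the projection of $\lambda_n+\Sigma^{-1}S_n(\hat\phi)$ on $\Lambda$. By \eqref{lin},
\begin{equation}\label{fix}
\lambda_n=\Pi\big(\Sigma^{-1}S_n(\phi_n)+\Sigma^{-1}(\Sigma-\Sigma_n)\lambda_n\big).
\end{equation}
Since $\Pi$ is $1$-Lipschitz,
\[
\big\|\lambda_n-\Pi(\Sigma^{-1}S_n(\phi_n))\big\|_\Sigma\le o_p(1)\,\|\lambda_n\|_\Sigma.
\]
In view of \eqref{clt}, this shows first that $\lambda_n=O_p(1)$ and then that $\lambda_n=\Pi(\Sigma^{-1}S_n(\phi_n))+o_p(1)$.

The assertions now follow from \eqref{clt}, \eqref{lin} and the continuous mapping theorem. For $T_2$ we use that $(u,H)\mapsto\int u^2dH$, with $H$ a distribution function, is continuous at $(u,G)$ whenever $u$ is continuous on $[-\infty,\infty]$.
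\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm}]
\emph{The original sample.} Given the innovations up to time zero, the data are generated as in Proposition~\ref{prop} with the constant sequence $(\phi_0,F_0)$. The limits in that proposition and in Lemma~\ref{lem:lln} do not depend on $X_0$, so by dominated convergence they hold unconditionally. In particular $\cU_n(\cdot,\hat\phi)\Rightarrow\cU$, $T_j\Rightarrow T_j^\infty$ and $\hat\phi-\phi_0=O_p(n^{-1/2})$.

\emph{The bootstrap sample.} Since $c_n\to0$, we have $\hat\phi^\dag\to\phi_0$ in probability. Since $n^{1/2}c_n\to\infty$, we have $P(\hat\phi_k^\dag=0)\to1$ whenever $\phi_{0k}=0$. By Lemma~\ref{lem:lln}(a), $\sup_\cN|e_i|^{4+d}$ has bounded mean given $X_0$. Part (b) of that lemma then yields
\[
n^{-1}\sn g(e_i(\hat\phi))\to\int g\,dF_0\quad\text{in probability}
\]
for every continuous $g$ with $|g(x)|\le C(1+|x|^{4r})$. We use this for $x$, $x^2$, $|x|^{4r}$ and a countable convergence determining class of bounded continuous functions.

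Every subsequence thus has a further subsequence along which, almost surely, $(\hat\phi^\dag,\check F_n)$ satisfies (i) and (ii). Fix such a realization, and fill in the missing indices with $(\phi_0,F_0)$ to obtain an admissible sequence. By Proposition~\ref{prop}, the conditional laws of $\cU_n^*(\cdot,\hat\phi^*)$ and $T_j^*$ converge along the subsequence to the laws of $\cU$ and $T_j^\infty$. Hence they converge in probability along the whole sequence.

\emph{The level of the tests.} We check below that the distribution function $H_j$ of $T_j^\infty$ is continuous. By P\'olya's theorem, $P(T_j\le x)$ and $P^*(T_j^*\le x)$ then converge to $H_j(x)$ uniformly in $x$, the latter in probability. So $p_n^*=1-H_j(T_j)+o_p(1)$ is asymptotically uniform on $(0,1)$, as required.

To prove continuity, regard $W$ and $J$ as continuous functions of $t=G(y)\in[0,1]$. The Gaussian process $V=W-J'\Sigma^{-1}S$ is uncorrelated with $S$, hence independent of it, and
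\[
\cU=V+J'\{\Sigma^{-1}S-\Pi(\Sigma^{-1}S)\}.
\]
As $W$ is a Brownian motion and $J$ has bounded variation, the closed set $D=\{t:\E V(t)^2=0\}$ is not all of $[0,1]$. For $t_0\notin D$, write $V=\zeta g+V_1$. Here $\zeta=V(t_0)$ is independent of $(V_1,S)$, and $g$ is a nonrandom continuous function with $g(t_0)=1$.

Given $(V_1,S)$, the variable $T_2^\infty$ is a nonconstant quadratic in $\zeta$, so it has no atoms. In particular $P(T_1^\infty=0)=0$.

On a compact interval around $t_0$ where $g>0$, both $\max\cU$ and $\min\cU$ are strictly increasing in $\zeta$, so they have no atoms. Countably many such intervals cover the complement of $D$. On $D$ we have $V=0$ a.s., so $\max_D|\cU|$ is a positively homogeneous function of degree one of $S$. Since $S$ has a density, polar coordinates show that this maximum has no atom in $(0,\infty)$. Finally, $T_1^\infty$ always equals the absolute value of one of these countably many variables. It therefore has no atom in $(0,\infty)$ either.
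\end{proof}

\end{document}
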